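\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{proposition*}{Proposition}

\newcommand{\sH}{\mathcal{H}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\pib}{\pi_\beta}
\newcommand{\Pib}{\Pi_\beta}
\newcommand{\pii}{\pi_I}
\newcommand{\Nmin}{N_\wedge}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\tM}{\tilde M}
\newcommand{\tT}{\tilde T}
\newcommand{\tW}{\tilde W}
\newcommand{\hQ}{\hat Q}

\title{Safe Policy Improvement for POMDPs\\ via One Bellman Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{safe policy improvement} guarantee that Sim\~ao, Suilen,
and Jansen (2023) state for partially observable Markov decision processes.
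We derive their bound, constants included, from Hoeffding's inequality and one
subtraction of Bellman equations. The statement needs a correction, however.
As published, it is vacuous when there are infinitely many histories, and a
three-state example refutes it when there are finitely many, whichever fixed
default is used for unseen actions. Our proof gives the published bound when
the algorithm is run on a model whose rewards are Monte Carlo advantages. For
the unmodified algorithm on the history MDP, it gives the published bound plus
one computable term, which cannot be dropped. In both results, the expected
size of the dataset may replace the number of histories.
\end{abstract}

\section{Introduction}

Offline reinforcement learning has to choose a policy from recorded experience
alone. \emph{Safe policy improvement} (SPI) asks in addition for a certificate:
with high probability, the chosen policy should lose at most $\zeta$ against
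the \emph{behavior policy} that produced the records \citep{Petrik2016}. SPI
with baseline bootstrapping \citep[SPIBB;][]{Laroche2019} pursues this goal by
optimizing an estimated model while freezing the probabilities of rarely
observed actions.

\citet{Simao2023} carry SPIBB over to partially observable Markov decision
processes (POMDPs). Their main result, Theorem~2, gives a value of $\zeta$ for
the MDP whose states are histories, and their Corollary~1 transfers it to
finite-state controllers (FSCs). The proof inserts an $L_1$ deviation bound
into the analysis of \citet{Laroche2019}, which builds two semi-MDPs and
compares the values of their options. The simplest alternative we know of is
due to \citet{Engelen2026}. It replaces the semi-MDPs by MDPs with an auxiliary
action and invokes the simulation lemma of \citet{Lobel2024}.

\paragraph{Our approach.}
We estimate the \emph{difference} between the values of the two policies. This
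difference satisfies a Bellman equation of its own, in which frozen actions
earn no reward. The estimated difference is nonnegative in every state, so
ignoring whatever follows a frozen action errs on the safe side. Subtracting
the true equation from the estimated one then finishes the proof. No options or
simulation lemma are needed, and one argument covers both histories and FSCs.

\paragraph{Scope of the result.}
We do not prove the non-vacuous form of the published statement, because it is
false (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} retains the
optimization procedure, the confidence level, and the formula for $\zeta$, and
it changes the estimated model. Corollary~\ref{cor:mle} retains the model too,
on the history MDP, and adds one term to $\zeta$. Neither result assumes that
the data cover the state space. Both use complete episodes and count a
state-action pair once per episode. This is the original count on the history
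MDP, but it can be smaller for an FSC.

\section{Background}

For a transition function $T$ and a function $f$ on states, we abbreviate
$Tf(x,a)=\sum_{x'}T(x'\mid x,a)f(x')$. The value functions of a policy $\pi$ in
an MDP $M$ are $V^M_\pi$ and $Q^M_\pi$, and $\rho(\pi,M)=V^M_\pi(x_0)$ is its
value in the initial state.

\subsection{POMDPs and Their History MDPs}

Fix a POMDP with finite sets $A$ of actions and $Z$ of observations, and a
discount factor $\gamma\in[0,1)$. As in \citet{Laroche2019}, $\Vmax>0$ bounds
the absolute value of the discounted return; we require this from every time
step. A \emph{history} lists the observations and actions so far.

\citet{Simao2023} describe the POMDP by an MDP
$M^*=\langle X,A,T,R,\gamma\rangle$ in two ways. In the \emph{history MDP}, $X$
is the set $\sH$ of histories. In the \emph{finite-history MDP},
$X=\sN\times Z$, where $\sN$ is the set of memory nodes of an FSC; here they
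assume that these states represent the bisimulation classes of histories. We
use only two properties, which are part of both constructions.
\begin{itemize}
\item[(P1)] The state $x$ is a function of the history. Given the history and
the action $a$, the next state has law $T(\cdot\mid x,a)$ and the reward has
mean $R(x,a)$.
\item[(P2)] Each pair $(x,a)$ has at most $|Z|$ successors, one for each
observation.
\end{itemize}
A policy assigns a distribution on $A$ to each $x\in X$. For $X=\sN\times Z$,
policies are thus FSCs with a fixed memory update. An episode ends in a
\emph{terminal} state, which is absorbing with reward zero in every model, and
in which no action is recorded.

\subsection{Baseline Bootstrapping and the Published Bound}

The dataset consists of $m$ independent, almost surely finite episodes of the
behavior policy $\pib$. Given a threshold $\Nmin>0$, a pair $(x,a)$ is
\emph{known} if it occurs in more than $\Nmin$ episodes, and \emph{unknown}
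otherwise. Let $\sK$ be the finite set of known pairs, $\sK(x)$ the set of
known actions at $x$, and $\|f\|_\sK$ the maximum of $|f|$ on $\sK$ (zero if
$\sK$ is empty). The admissible policies are
\[
\Pib=\{\pi : \pi(a\mid x)=\pib(a\mid x)\text{ for all }(x,a)\notin\sK\}.
\]
Given a model $M$, SPIBB uses policy iteration to find a policy $\pii\in\Pib$
that maximizes $V^M_\pi(x)$ over $\Pib$ in every state $x$.

The published algorithm uses the maximum likelihood model $\tM$, the
\emph{MLE-MDP}, made of the empirical transition frequencies $\tT$ and mean
rewards $\tilde R$. These are undefined at pairs that never occur, so running
the algorithm requires a default. We let such an \emph{unseen} pair pay a fixed
reward $c$ and end the episode. Section~\ref{sec:counter} also treats the
self-loop default of \citet{Engelen2026}.

For $\delta\in(0,1)$ and $B\ge1$, put
\begin{equation}\label{eq:zeta}
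\epsilon=\sqrt{\frac{2}{\Nmin}\log\frac{2B\,2^{|Z|}}{\delta}},
\qquad
\zeta(M)=\frac{4\Vmax\epsilon}{1-\gamma}-\rho(\pii,M)+\rho(\pib,M).
\end{equation}
Theorem~2 and Corollary~1 of \citet{Simao2023} take $B=|X||A|$, count every
visit to a pair, and assert that with probability at least $1-\delta$,
\begin{equation}\label{eq:published}
\rho(\pii,M^*)\ge\rho(\pib,M^*)-\zeta(\tM).
\end{equation}
If $\sH$ contains histories of all lengths, as in their definition, then
$\zeta(\tM)=\infty$ and their Theorem~2 holds trivially. It has content only
when episodes have bounded length, so that $\sH$ can be taken finite.

\section{SPIBB on the Advantage MDP}

\paragraph{Formal problem statement.}
Given $\pib$ and the dataset, we seek a model $M$ such that the policy $\pii$
computed by SPIBB on $M$ satisfies
$\rho(\pii,M^*)\ge\rho(\pib,M^*)-\zeta(M)$ with probability at least
$1-\delta$.

\subsection{From Values to Gains}

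The \emph{gain} of a policy $\pi\in\Pib$ is $W=V^{M^*}_\pi-V^{M^*}_{\pib}$.
Write $Q_\beta=Q^{M^*}_{\pib}$, so that $Q^{M^*}_\pi=Q_\beta+\gamma TW$.
Average this identity with respect to $\pi(\cdot\mid x)$ and subtract
$V^{M^*}_{\pib}(x)=\sum_a\pib(a\mid x)Q_\beta(x,a)$. As the two policies agree
on unknown pairs, we get
\begin{equation}\label{eq:true}
W(x)=\sum_{a\in\sK(x)}(\pi-\pib)(a\mid x)\,Q_\beta(x,a)
      +\gamma\sum_{a\in A}\pi(a\mid x)\,TW(x,a).
\end{equation}
This is the one-step form of the performance difference identity
\citep{Kakade2002}. It involves $Q_\beta$ only at known pairs.

\subsection{Estimating the Gain}

For a known pair $(x,a)$, take its first occurrence in each episode that
contains it. Let $\tT(\cdot\mid x,a)$ be the empirical law of the next state,
and let $\hQ(x,a)$ be the average discounted return from that step on. On the
history MDP, a pair occurs at most once per episode, so $\tT$ agrees with the
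transition function of the MLE-MDP.

\begin{definition}[Advantage MDP]
For $q\colon\sK\to\mathbb R$, let $b(x)$ be the $\pib$-weighted average of
$q(x,\cdot)$ over $\sK(x)$, whenever this set is nonempty. In the
\emph{advantage MDP} $M_q$, a known pair $(x,a)$ pays $q(x,a)-b(x)$ and moves
according to $\tT$. An unknown pair pays zero and ends the episode.
\end{definition}

Every $\pi\in\Pib$ puts the same total mass on $\sK(x)$ as $\pib$ does. The
Bellman equation for $\tW=V^{M_q}_\pi$ therefore reads
\begin{equation}\label{eq:model}
\tW(x)=\sum_{a\in\sK(x)}(\pi-\pib)(a\mid x)\,q(x,a)
      +\gamma\sum_{a\in\sK(x)}\pi(a\mid x)\,\tT\tW(x,a).
\end{equation}
In particular, $\pib$ has value zero in every state of $M_q$.

\subsection{Applying SPIBB to the Advantage MDP}

\begin{theorem}[$\zeta$-bound on the advantage MDP]\label{thm:main}
Let $M^*$ be the history MDP or the finite-history MDP, and let
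$B\ge\max\{1,\mathbb E|\sK|\}$ be a constant. With probability at least
$1-\delta$, for every $q\colon\sK\to\mathbb R$, the policy $\pii$ computed by
SPIBB on $M_q$ satisfies
\begin{equation}\label{eq:main}
\rho(\pii,M^*)\ge\rho(\pib,M^*)-\zeta(M_q)-\frac{2\|q-\hQ\|_\sK}{1-\gamma}.
\end{equation}
\end{theorem}

The proof bounds the errors of $\tT$ and $\hQ$ on known pairs, and then
subtracts \eqref{eq:true} from \eqref{eq:model}. Appendix~\ref{app:proof}
carries out both steps.

For $q=\hQ$, the last term vanishes. The choices $B=|\sH||A|$ and
$B=|\sN\times Z||A|$ then give exactly the two formulas of \citet{Simao2023}.
Each known pair takes up more than $\Nmin$ recorded steps, so we may also take
$B=\max\{1,m\ell/\Nmin\}$ if episodes have expected length $\ell<\infty$. This
choice is finite even when $\sH$ is not.

A second choice of $q$ recovers the published algorithm.

\begin{corollary}[$\zeta$-bound on the MLE-MDP]\label{cor:mle}
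Let $M^*$ be the history MDP and let $B$ be as above. With probability at least
$1-\delta$, the policy $\pii$ computed by SPIBB on $\tM$ satisfies
\[
\rho(\pii,M^*)\ge\rho(\pib,M^*)-\zeta(\tM)
   -\frac{2\|Q^{\tM}_{\pib}-\hQ\|_\sK}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
Counts cannot increase along a history, so an unknown pair is followed only by
unknown pairs. From there on, every $\pi\in\Pib$ agrees with $\pib$ and gains
nothing. Identity \eqref{eq:true}, written for $\tM$, thus reduces to
\eqref{eq:model} with $q=Q^{\tM}_{\pib}$. This equation has a unique bounded
solution, so $V^{M_q}_\pi=V^{\tM}_\pi-V^{\tM}_{\pib}$. The two models therefore
have the same optimal policies in $\Pib$, and $\zeta(M_q)=\zeta(\tM)$. Apply
Theorem~\ref{thm:main}.
\end{proof}

The additional term can be computed from the data. It measures how far the
MLE-MDP's evaluation of $\pib$ is from the returns that were observed.

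\section{Counterexample Analysis}\label{sec:counter}

We now show that a correction to \eqref{eq:published} is necessary.

\subsection{Setup}

\paragraph{Environment.}
There are three fully observable states: the initial state $s_0$, a state
$s_1$, and a terminal state. There are $20m$ actions, and $\gamma=1/2$. In
$s_0$, action~$1$ pays $0$ and leads to $s_1$, while all other actions pay
$-1/10$ and terminate. In $s_1$, all actions pay $-1$ and terminate. We take
the generous value $\Vmax=1/(1-\gamma)=2$. One memory node suffices, and the
history MDP and the finite-history MDP differ only in their terminal states.

\paragraph{Behavior policy and data.}
The policy $\pib$ is uniform on $\{1,2\}$ in $s_0$ and uniform on $A$ in $s_1$.
We record $m$ episodes and set $\Nmin=m/4$. No pair repeats within an episode,
so counting visits and counting episodes agree.

\subsection{Results}

\begin{proposition}[Failure of the uncorrected bound]\label{prop:false}
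Let unseen pairs pay a fixed reward $c$ and then either terminate or stay in
place. If $c<0$, negate the rewards of the environment above. With probability
at least $1-2e^{-m/8}$, SPIBB on $\tM$ returns a policy with
\[
\rho(\pii,M^*)=\rho(\pib,M^*)-1/5.
\]
On the other hand, $\zeta(\tM)\le16\epsilon$, which tends to zero as
$m\to\infty$ for fixed $\delta$ and $B=|X||A|$. Hence \eqref{eq:published}
fails on both the history MDP and the finite-history MDP.
\end{proposition}

\begin{proof}
By Hoeffding's inequality, actions $1$ and $2$ are both known in $s_0$ with the
stated probability. Suppose that this happens and that $c\ge0$.

At most $m$ actions are seen in $s_1$, so every $\pi\in\Pib$ gives them total
probability $p\le1/20$. Under either default, $v=V^{\tM}_\pi(s_1)$ satisfies
$v\ge-p+\frac12\min\{v,0\}$, and hence $v\ge-1/10$. In $s_0$, action~$1$ then
has estimated value $v/2\ge-1/20$, while action~$2$ has estimated value
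$-1/10$. SPIBB moves all mass to action~$1$ and earns $-1/2$ in $M^*$, whereas
$\pib$ earns $-3/10$. If $c<0$, all signs are reversed. SPIBB then selects
action~$2$ and earns $1/10$, whereas $\pib$ earns $3/10$.

Since $\pii$ is optimal for $\tM$ within $\Pib$, we have
$\zeta(\tM)\le16\epsilon$. Even if we count all histories with at most three
observations, reachable or not, $|X|\le3+9|A|+27|A|^2\le28|A|^2$. Thus
$\epsilon=O(\sqrt{\log m/m})$.
\end{proof}

For example, $m=10^7$ and $\delta=0.05$ give $\zeta(\tM)<0.12$, against a true
loss of $0.2$.

\subsection{Analysis}

\paragraph{Freezing an action does not remove its estimation error.}
The union bound in \citet[Appendix~A]{Simao2023} credits every pair with
$\Nmin$ samples, but only known pairs are guaranteed that many. Errors at the
other pairs propagate back to known ones. For $c\ge0$ above, $(s_0,1)$ is
observed more than $\Nmin$ times, always with return $-1/2$, yet $\tM$ values
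it at $-1/20$ or more. In contrast, $\hQ$ is exact here, and SPIBB on $M_{\hQ}$
selects the better action.

\paragraph{The published bound holds if every pair is accurate.}
Suppose that $\|\tT-T\|_1\le\epsilon$ and $|\tilde R-R|\le\Vmax\epsilon$ at all
pairs, known or not. For any $\pi$, subtracting the Bellman equations shows
that $d=\|V^{\tM}_\pi-V^{M^*}_\pi\|_\infty$ satisfies
$d\le\Vmax\epsilon+\gamma(d+\Vmax\epsilon)$. Applying this to $\pii$ and to
$\pib$ gives \eqref{eq:published}. This is the classical simulation argument
\citep{Kearns2002,Petrik2016}, and bootstrapping plays no role in it.

\paragraph{For FSCs, no choice of default helps.}
Consider a second fully observable environment, again with $\gamma=1/2$ and
$\Vmax=2$. The initial state pays zero and moves to one of two states with
equal probability. These two states are never left, and in both of them
action~$1$ pays $1$ and action~$2$ pays $0$. Let $\pib$ be deterministic
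initially and uniform afterwards. Record one trajectory of $m+1$ steps, count
every visit as \citet{Simao2023} do, and set $\Nmin=m/4$.

With probability tending to one, SPIBB switches to action~$1$ in the visited
state and leaves the other state alone. In $\tM$, the visited state is reached
with certainty, so no unseen pair is ever played and the estimated gain is
$1/2$. The true gain is $1/4$. This contradicts \eqref{eq:published} as soon as
$16\epsilon<1/4$, which holds for large $m$.

\section{Related Work}

Guarantees of the form \eqref{eq:published} originate with
\citet{Laroche2019}, and sharper versions are stated by \citet{Wienhoeft2023}
and \citet{Engelen2026}. The example in Proposition~\ref{prop:false} is fully
observable, and their error terms also tend to zero on it. It therefore applies
to those statements too, when the probability is over the dataset for a fixed
environment.

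Closest to our correction are \citet{Scholl2022}. They found gaps in the
analysis of Soft-SPIBB \citep{Nadjahi2019}, noted that Hoeffding's inequality
does not readily apply to $Q^{\tM}_{\pib}$, and proved safety for policies that
are advantageous with respect to a Monte Carlo estimate. \citet{Sharma2024}
likewise permit only frequently observed actions with nonnegative estimated
advantage. They plan in a semi-MDP, and their bound depends on the number of
frequently observed pairs. The use of $\hQ$ and the dependence on $|\sK|$ are
thus not new here.

Using advantages as rewards is a form of potential-based shaping
\citep{Ng1999}, and cutting off a model at rarely observed pairs is a standard
form of pessimism \citep{Kidambi2020,Liu2020}. Our proof rests on combining the
two. With advantage rewards, zero is a valid pessimistic value at the cut-off,
and this preserves both the constant $4$ and the estimated gain in
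\eqref{eq:zeta}.

\section{Conclusions}

One comparison of Bellman equations proves the bound of \citet{Simao2023} for
SPIBB on the advantage MDP, and a corrected bound for SPIBB on the MLE-MDP of
histories. We have not settled whether \eqref{eq:published} holds on the
history MDP under some data-dependent default, or on the event that every
reachable pair is seen. Nor have we settled whether Theorem~\ref{thm:main}
keeps its constant when repeated visits within an episode are counted.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We need one concentration inequality.

\begin{proposition*}[\citealp{Hoeffding1963}]
The average of $n$ independent random variables with values in $[-1,1]$ exceeds
its mean by $\epsilon>0$ or more with probability at most $e^{-n\epsilon^2/2}$.
\end{proposition*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: known pairs are accurate.}
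We claim that with probability at least $1-\delta$, every $(x,a)\in\sK$
satisfies
\begin{equation}\label{eq:good}
\|\tT(\cdot\mid x,a)-T(\cdot\mid x,a)\|_1\le\epsilon
\quad\text{and}\quad
|\hQ(x,a)-Q_\beta(x,a)|\le\Vmax\epsilon .
\end{equation}
Fix $(x,a)$, condition on which episodes contain it, and suppose that more than
$\Nmin$ do. The episodes remain independent. Whether the first occurrence is at
step $t$ depends only on the history and the action at step $t$. So, by (P1),
in each of these episodes the next state has law $T(\cdot\mid x,a)$ and the
return has mean $Q_\beta(x,a)$.

As in \citet{Weissman2003}, write the $L_1$ distance as the maximum of
$(\tT-T)\sigma(x,a)$ over all $\pm1$-valued functions $\sigma$ on the
successors. By (P2), there are at most $2^{|Z|}$ of these. Apply Hoeffding's
inequality to each of them, and to the return divided by $\pm\Vmax$. Then
\eqref{eq:good} fails with conditional probability at most
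$(2^{|Z|}+2)e^{-\Nmin\epsilon^2/2}\le\delta/B$. The total failure probability
is therefore at most
\[
\sum_{(x,a)}\Pr\bigl((x,a)\in\sK\bigr)\,\frac{\delta}{B}
=\frac{\delta\,\mathbb E|\sK|}{B}\le\delta .
\]

\emph{Step 2: comparing the two equations.}
Assume \eqref{eq:good}, fix $q$, and take $\pi=\pii$ in \eqref{eq:true} and
\eqref{eq:model}. We have $|W|\le2\Vmax$. We also have $\tW\ge0$, because in
$M_q$ the policy $\pii$ is everywhere at least as good as $\pib$. Let
$d=\sup_x(\tW(x)-W(x))$, which is finite. Then
\begin{align*}
\tT\tW-TW&=\tT(\tW-W)+(\tT-T)W\le d+2\Vmax\epsilon
   &&\text{at known pairs,}\\
-TW&\le T(\tW-W)\le d
   &&\text{at unknown pairs.}
\end{align*}
Subtract \eqref{eq:true} from \eqref{eq:model}, use
$\sum_a|(\pii-\pib)(a\mid x)|\le2$, and take the supremum over $x$:
\[
d\le2\bigl(\Vmax\epsilon+\|q-\hQ\|_\sK\bigr)+\gamma\bigl(d+2\Vmax\epsilon\bigr),
\qquad\text{so}\qquad
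d\le\frac{4\Vmax\epsilon+2\|q-\hQ\|_\sK}{1-\gamma}.
\]
Finally, $W(x_0)=\rho(\pii,M^*)-\rho(\pib,M^*)$ and
$\tW(x_0)=\rho(\pii,M_q)-\rho(\pib,M_q)$. The inequality
$W(x_0)\ge\tW(x_0)-d$ now gives \eqref{eq:main}.
\end{proof}

\end{document}
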